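# A Necessary and Sufficient Constraint Qualification for the gH-Gradient Multiplier Rule in Interval Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider problems in $\mathbb R^n$ with one or several interval-valued objectives, finitely many real-valued constraints that are differentiable at the point of interest, and an arbitrary abstract constraint. We determine exactly which constraint systems guarantee, at local weak LU-solutions, the multiplier rule written with gH-gradients and the regular normal cone. The rule holds for every single gH-differentiable objective if, and only if, the multiplier cone is closed and no elementary direction of the linearized cone lies in an intersection of two open half-spaces through the origin that misses the tangent cone. When the abstract set is polyhedral, this involves finitely many directions. The condition is strictly weaker than positive linear independence, than Abadie's condition, and than the weakest constraint qualification for two real objectives. It is strictly stronger than Guignard's condition. We also obtain the exact condition for any finite number of objectives, each of which is real-valued and differentiable, is gH-differentiable, or has continuous partial gH-derivatives.

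## 1 Introduction

When a cost is known only to lie between two bounds, it is natural to model it by an interval-valued function. Interval data occur, for example, in vehicle routing (Cao et al. [1]) and in portfolio selection (Kumar et al. [8]). The first-order information about an interval-valued function is usually collected in its generalized Hukuhara gradient (gH-gradient), the vector of its interval partial derivatives. This object also underlies the criticality notion used in recent numerical methods; see Mondal et al. [9].

Karush–Kuhn–Tucker (KKT) conditions based on gH-derivatives were given by Chalco-Cano et al. [2], Stefanini and Arana-Jiménez [15], and Villanueva et al. [19]. Our starting point is the main theorem of Villanueva and de Oliveira [18, Theorems 3.6 and 3.7]. It states that a local weak LU-solution $x^*$ of a problem with objective $F$ and constraints $g_i\le 0$, $h_j=0$, $x\in S$ satisfies

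$$0\in\nabla_{gH}F(x^*)+\sum_{i\in I(x^*)}\mu_i\nabla g_i(x^*)+\sum_{j\in J}\lambda_j\nabla h_j(x^*)+N_S(x^*),\qquad \mu_i\ge 0. \tag{1}$$

There, $F$ is Lipschitz and continuously gH-differentiable near $x^*$, the constraint functions are $C^1$, $S$ is closed and convex with nonempty interior, and the positive linear independence constraint qualification (PLICQ) holds.

Other authors work with the extremum functions of the objective. Hung and Tuyen [6] and Zhang et al. [20] use qualifications of Mangasarian–Fromovitz type, and Jennane et al. [7] use one of Abadie type. These papers allow nonsmooth constraint functions, which we do not consider.

For real-valued objectives, the weakest constraint qualifications are known. Gould and Tolle [4] showed that Guignard's condition is the weakest one for a single objective. Haeser and Ramos [5] found the weakest one for several objectives, and Stein and Volk [16] developed it through generalized polar and bipolar cones. If the extremum functions of $F$ are smooth, one may apply the two-objective condition of [5] to them and deduce (1). This is the best result we know for (1) in that setting, but it is not optimal. The gH-gradient is a box, and the two-objective theory uses only one of its diagonals.

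The goal of this work is to find the exact condition. Let $T$ be the tangent cone to the feasible set and $L$ the linearized cone. Cut $L$ along the coordinate hyperplanes, and let $E_m$ be the union of the faces of dimension at most $m$ of the pieces. Let $H_s$ consist of the vectors that cannot be separated from $T$ by $s$ strict homogeneous linear inequalities. Theorem 3.3 shows that the multiplier rule holds for all choices of $m$ objectives of prescribed types if, and only if, the multiplier cone is closed and

$$E_m\subset H_s .$$

To compute $s$, count $1$ for each differentiable real objective, $2$ for each objective that is gH-differentiable in the sense of [15], and $n$ for each objective with continuous partial gH-derivatives.

The case $(m,s)=(1,2)$ improves the theorem of [18]. PLICQ is replaced by a condition that cannot be weakened, the Lipschitz assumption is removed, differentiability is needed only at $x^*$, and $S$ is arbitrary. The case $(1,n)$ covers linear functions with interval coefficients, which need not be gH-differentiable in the sense of [15]. The cases $s=m$ give back the weakest qualifications of [4, 5]. The gain over [5] can be large. At the origin of the set of vectors with at most $r<n$ nonzero coordinates, described by monomial equations, our rule is valid for $r$ interval objectives, whereas applying [5] to the extremum functions covers at most $r/2$.

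The nonzero vectors of $E_1$ are the elementary vectors introduced by Rockafellar [12] for subspaces and studied by Müller and Regensburger [10] for polyhedral cones. Their use with separable convex functions is familiar from coordinate descent; see Tseng and Yun [17] and Necoara and Patrascu [11]. The sets $H_s$ are generalized bipolars in the spirit of [5, 16]. Our sufficiency proof combines these two ideas. The main new step is in the necessity proof, where $s$ separating inequalities are converted into $m$ separating boxes (Theorem 3.2).

Section 2 fixes the notation and states the problem. Section 3 proves the characterization. Section 4 shows that the resulting conditions are all different and treats switching constraints and a reservoir model. Section 5 contains final comments.

## 2 Preliminaries

### 2.1 Basic Definitions and Properties

Let $\mathcal K_C$ be the set of compact intervals $[\underline a,\overline a]$, with the usual sum, multiplication by scalars and Pompeiu–Hausdorff metric. We write $(a^C;a^R)$ for the interval with center $a^C$ and radius $a^R$, and $[\alpha\vee\beta]=[\min\{\alpha,\beta\},\max\{\alpha,\beta\}]$. The gH-difference is

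$$[\underline a,\overline a]\ominus_{gH}[\underline b,\overline b]=[(\underline a-\underline b)\vee(\overline a-\overline b)]=(a^C-b^C;\,|a^R-b^R|).$$

The relation $[\underline a,\overline a]<_{LU}[\underline b,\overline b]$ means that $\underline a<\underline b$ and $\overline a<\overline b$. The relation $\leqq_{LU}$ is defined with non-strict inequalities.

An $n$-tuple of intervals is identified with their product, which we call a *box*. For a nonempty compact set $A\subset\mathbb R^n$, let $\sigma_A(d)=\max_{a\in A}\langle a,d\rangle$, and let $\square A$ be the smallest box containing $A$. Then

$$\sigma_{\square A}(d)=\sum_{i=1}^n\max_{a\in A}a_id_i. \tag{2}$$

In particular, the support function of a box is linear on each closed orthant.

The canonical vectors are $e_1,\dots,e_n$. The polar of a cone $K$ is $K^\circ=\{y:\langle y,d\rangle\le0\ \forall d\in K\}$. For $x^*\in Q\subset\mathbb R^n$, the tangent cone $T_Q(x^*)$ is the set of limits of sequences $d_\nu$ such that $x^*+t_\nu d_\nu\in Q$ for some $t_\nu\downarrow0$. It is a closed cone. The regular normal cone is $N_Q(x^*)=T_Q(x^*)^\circ$. For convex $Q$, it is the normal cone of convex analysis.

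Let $F=[\underline f,\overline f]=(f^C;f^R):\mathbb R^n\to\mathcal K_C$. We call $\underline f$ and $\overline f$ its extremum functions. Its partial gH-derivatives and its gH-gradient are

$$\frac{\partial_{gH}F}{\partial x_i}(x)=\lim_{t\to0}\frac1t\cdot\big(F(x+te_i)\ominus_{gH}F(x)\big),\qquad \nabla_{gH}F(x)=\prod_{i=1}^n\frac{\partial_{gH}F}{\partial x_i}(x),$$

when the limits exist.

**Definition 2.1** At a point $x^*$, the function $F$ is

(i) of *type* $\mathsf R$ if $F=[f,f]$ with $f$ Fréchet differentiable at $x^*$;

(ii) of *type* $\mathsf G$, or *gH-differentiable* [15], if there are $w^C,w^R\in\mathbb R^n$ such that
$$f^C(x^*+z)-f^C(x^*)=\langle w^C,z\rangle+o(\|z\|),\qquad |f^R(x^*+z)-f^R(x^*)|=|\langle w^R,z\rangle+o(\|z\|)|;$$

(iii) of *type* $\mathsf P$ if its partial gH-derivatives exist near $x^*$ and are continuous at $x^*$ (compare [2]).

The *weights* of the types $\mathsf R,\mathsf G,\mathsf P$ are $1,2,n$, respectively.

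A function may have several types. With $x^*$ fixed, put

$$\Delta_F(x)=\max\{\underline f(x)-\underline f(x^*),\ \overline f(x)-\overline f(x^*)\}=f^C(x)-f^C(x^*)+|f^R(x)-f^R(x^*)|.$$

Thus $F(x)<_{LU}F(x^*)$ means $\Delta_F(x)<0$, and $F(x)\leqq_{LU}F(x^*)$ means $\Delta_F(x)\le0$.

**Lemma 2.1** *If $F$ has one of the three types at $x^*$, then $\nabla_{gH}F(x^*)$ exists and contains a nonempty compact set $A$ such that*
$$\Delta_F(x^*+z)\le\sigma_A(z)+o(\|z\|).$$
*The set $A$ can be chosen with one element for type $\mathsf R$, and with at most two elements for type $\mathsf G$.*

*Proof* For type $\mathsf R$, take $A=\{\nabla f(x^*)\}$. For type $\mathsf G$, the $i$-th partial gH-derivative is $(w_i^C;|w_i^R|)$, and
$$\Delta_F(x^*+z)=\langle w^C,z\rangle+|\langle w^R,z\rangle|+o(\|z\|).$$
Hence we may take $A=\{w^C-w^R,\,w^C+w^R\}$.

For type $\mathsf P$, take $A=\nabla_{gH}F(x^*)=\prod_i[\underline b_i,\overline b_i]$. Given $\epsilon>0$, choose an open cube centered at $x^*$ on which, for every $i$, the $i$-th partial gH-derivative exists and is contained in $[\underline b_i-\epsilon,\overline b_i+\epsilon]$. Let $f$ be either extremum function. The quotient $(f(x+te_i)-f(x))/t$ is an endpoint of $t^{-1}\cdot(F(x+te_i)\ominus_{gH}F(x))$. Therefore, on every segment of the cube parallel to $e_i$, the function $f$ is continuous and its Dini derivatives lie in $[\underline b_i-\epsilon,\overline b_i+\epsilon]$. By the mean value inequality for Dini derivatives, its difference quotients lie there too. Moving from $x^*$ to $x^*+z$ one coordinate at a time gives
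$$f(x^*+z)-f(x^*)\le\sigma_A(z)+\epsilon\sum_i|z_i|$$
on the cube. □

We will use the following case of Sion's minimax theorem.

**Theorem 2.1** (Sion [14]) *Let $U$ and $Y$ be nonempty convex subsets of Euclidean spaces, with $U$ compact. If $\Phi:U\times Y\to\mathbb R$ is continuous and affine in each variable, then $\inf_Y\max_U\Phi=\sup_U\inf_Y\Phi$.*

### 2.2 The Interval Optimization Problem

We study the problem

$$\begin{aligned}&\text{minimize }&&(F_1(x),\dots,F_m(x))\\&\text{subject to }&&g_i(x)\le0,\ i\in I,\qquad h_j(x)=0,\ j\in J,\qquad x\in S,\end{aligned}\tag{IOP}$$

where $F_k:\mathbb R^n\to\mathcal K_C$, $g_i,h_j:\mathbb R^n\to\mathbb R$, the sets $I$ and $J$ are finite, and $S\subset\mathbb R^n$ is arbitrary. The problem of [18] has $m=1$.

Let $\mathcal F$ be the feasible set, fix $x^*\in\mathcal F$, and put $I(x^*)=\{i\in I:g_i(x^*)=0\}$. Our only standing assumption is the following.

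**(A)** The functions $g_i$, $i\in I(x^*)$, and $h_j$, $j\in J$, are Fréchet differentiable at $x^*$.

**Definition 2.2** The point $x^*$ is a *local weak LU-solution* if some neighborhood of $x^*$ contains no $x\in\mathcal F$ with $F_k(x)<_{LU}F_k(x^*)$ for all $k$. It is a *strict local LU-solution* if some neighborhood contains no $x\in\mathcal F\setminus\{x^*\}$ with $F_k(x)\leqq_{LU}F_k(x^*)$ for all $k$.

A *signature* is a list $\tau\in\{\mathsf R,\mathsf G,\mathsf P\}^m$, and its weight is the sum of the weights of its entries. The objectives have signature $\tau$ if each $F_k$ is of type $\tau_k$ at $x^*$.

The *multiplier cone* is

$$M=\Big\{\sum_{i\in I(x^*)}\mu_i\nabla g_i(x^*)+\sum_{j\in J}\lambda_j\nabla h_j(x^*):\ \mu_i\ge0,\ \lambda_j\in\mathbb R\Big\}+N_S(x^*).$$

It is convex. If $S$ is a polyhedron, it is finitely generated and hence closed. We write $T=T_{\mathcal F}(x^*)$ and define the *linearized cone*

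$$L=M^\circ=\{d\in N_S(x^*)^\circ:\ \langle\nabla g_i(x^*),d\rangle\le0,\ i\in I(x^*),\ \ \langle\nabla h_j(x^*),d\rangle=0,\ j\in J\}.$$

Assumption (A) and the inclusion $T\subset T_S(x^*)$ give $T\subset L$. The bipolar theorem gives $L^\circ=\operatorname{cl}M$.

## 3 Necessary Optimality Conditions

We begin with a geometric optimality condition. We then introduce the two families of cones that decide whether it can be turned into a multiplier rule.

**Theorem 3.1** *Let $x^*$ be a local weak LU-solution, let each $F_k$ have one of the three types, and let $A_k$ be the set given by Lemma 2.1 for $F_k$. Then*
$$\max_{1\le k\le m}\sigma_{A_k}(d)\ge0\qquad\forall d\in T. \tag{3}$$

*Proof* Suppose that $d\in T$ and $\sigma_{A_k}(d)<0$ for all $k$. Take feasible points $x_\nu=x^*+t_\nu d_\nu$ with $t_\nu\downarrow0$ and $d_\nu\to d$. For large $\nu$ and all $k$, we have $\Delta_{F_k}(x_\nu)\le t_\nu(\sigma_{A_k}(d_\nu)+o(1))<0$, a contradiction. □

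### The Elementary Directions

Write $u\sqsubseteq v$ if $u_i\in[0\vee v_i]$ for every $i$. This says that $v=u+(v-u)$ is a sum without cancellation in any coordinate.

**Definition 3.1** For $v\in L$, let
$$D(v)=\{u\in L:\ u\sqsubseteq v,\ v-u\in L\},\qquad V(v)=\operatorname{span}D(v).$$
The cone of *$m$-elementary directions* is $E_m=\{v\in L:\dim V(v)\le m\}$. The nonzero vectors of $E_1$ are called *elementary directions*.

If $O$ is a closed orthant containing $v$, then $V(v)$ is the span of the smallest face of $L\cap O$ containing $v$. This gives the description of $E_m$ in the introduction. The proofs use only Definition 3.1.

Clearly $E_1\subset E_2\subset\dots\subset E_n=L$. If $L=\mathbb R^n$, then $E_m$ is the set of vectors with at most $m$ nonzero coordinates. If $L$ is polyhedral, there are finitely many elementary directions up to positive multiples [10, Proposition 9]. If $L$ is a subspace, they are its nonzero vectors of minimal support [10, Proposition 5].

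The next lemma rests on a classical extreme point argument; compare Dubins [3].

**Lemma 3.1** *Let $B_1,\dots,B_m$ be boxes and $v\in L$. There is $\hat v\in E_m$ with $\sigma_{B_k}(\hat v)=\sigma_{B_k}(v)$ for all $k$.*

*Proof* Choose a closed orthant $O$ containing $v$, and vectors $c_k$ with $\sigma_{B_k}=\langle c_k,\cdot\rangle$ on $O$. The set
$$Q=\{d\in L\cap O:\ \langle c_k,d\rangle=\langle c_k,v\rangle,\ k=1,\dots,m\}$$
is nonempty, closed and convex, and it contains no line. Hence it has an extreme point $\hat v$.

Suppose that $\dim V(\hat v)>m$. Then some nonzero $z\in V(\hat v)$ is orthogonal to all $c_k$. The convex set $D(\hat v)$ contains $0$ and is symmetric about $\hat v/2$. So its affine hull is $V(\hat v)$, and $\hat v/2$ lies in its relative interior. For small $\epsilon>0$, it follows that $\hat v/2\pm\epsilon z\in D(\hat v)\subset L\cap O$. Thus $\hat v\pm2\epsilon z\in Q$, contradicting extremality. □

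### The Hulls of the Tangent Cone

**Definition 3.2** For $s\ge1$, let $H_s$ be the set of vectors $v\in\mathbb R^n$ with the following property: whenever $p_1,\dots,p_s\in\mathbb R^n$ satisfy $\langle p_j,v\rangle<0$ for all $j$, some $d\in T$ satisfies $\langle p_j,d\rangle<0$ for all $j$.

**Lemma 3.2** *We have $T\subset H_{s+1}\subset H_s\subset H_1=T^{\circ\circ}\subset L$. Moreover, $H_s=T$ for $s\ge n$.*

*Proof* The first assertion follows from the definition and from $T\subset L$. For the second, let $v\notin T$, and choose $\gamma>0$ such that the ball of radius $1/\gamma$ about $v$ misses $T$. Since $\dim v^\perp=n-1$, there are $q_1,\dots,q_n\in v^\perp$ whose convex hull contains $\{q\in v^\perp:\|q\|\le\gamma\}$. Put $p_j=q_j-v/\|v\|^2$, so that $\langle p_j,v\rangle=-1$.

Suppose that $d=tv+z$, with $z\perp v$, satisfies $\langle p_j,d\rangle<0$ for all $j$. Then $\gamma\|z\|\le\max_j\langle q_j,z\rangle<t$. Hence $t>0$ and $\|d/t-v\|<1/\gamma$, so $d\notin T$. This shows that $v\notin H_n$. □

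### Separation by Boxes

Suppose that $s$ linear inequalities separate $v$ from $T$. If we distribute their coefficient vectors into $m$ groups and replace each group by its box, the inequalities at $v$ are usually lost. The next two lemmas show how to keep them when $v\in E_m$. The first makes the members of each group agree on a given subspace.

**Lemma 3.3** *Let $s_1,\dots,s_m$ be positive integers with sum $s$. Let $V$ be a subspace with $\dim V\le m$, let $v\in V$, and let $p_1,\dots,p_s$ satisfy $\langle p_j,v\rangle=-1$. There are vectors $a_{kj}$, $1\le k\le m$, $1\le j\le s_k$, such that*

(i) *$\langle a_{kj},v\rangle=-1$ for all $k,j$;*

(ii) *$a_{kj}-a_{kj'}\in V^\perp$ for all $k,j,j'$;*

(iii) *$p_1,\dots,p_s$ belong to the convex hull of all the $a_{kj}$.*

*Proof* Let $Y=\operatorname{span}\{p_j-p_1:1\le j\le s\}$. Then $Y\subset v^\perp$ and $\dim Y\le s-1$. The orthogonal projection onto $V$ maps $Y$ into $V\cap v^\perp$, which has dimension at most $m-1$. Hence $Y_0=Y\cap V^\perp$ has codimension at most $m-1$ in $Y$.

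Choose a subspace $Z\subset Y_0$ of dimension $\min\{s-m,\dim Y_0\}$. Either $Z=Y_0$ or $\dim Z=s-m$. In both cases, $Z$ has codimension at most $m-1$ in $Y$. Since $\sum_k(s_k-1)=s-m$, we can write
$$Y=W+Z,\qquad Z=Z_1+\dots+Z_m,$$
with subspaces satisfying $\dim W\le m-1$ and $\dim Z_k\le s_k-1$.

A space of dimension at most $r-1$ is spanned by $r$ vectors whose sum is zero. Choose such vectors $w_1,\dots,w_m$ for $W$ and $z_{k1},\dots,z_{ks_k}$ for each $Z_k$. Put $y_{kj}=w_k+z_{kj}$. The average of $y_{kj}$ over $j$ is $w_k$. Therefore the $y_{kj}$ span $Y$, and
$$\sum_{k,j}\frac{y_{kj}}{m s_k}=0 .$$
This is a convex combination with all coefficients positive. So the convex hull of the $y_{kj}$ is a neighborhood of $0$ in $Y$.

For large $\gamma>0$, the vectors $a_{kj}=p_1+\gamma y_{kj}$ thus satisfy (iii). Property (i) follows from $Y\subset v^\perp$, and (ii) follows from $Z\subset V^\perp$. □

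The second lemma modifies a group so that its whole box is negative at $v$.

**Lemma 3.4** *Let $v\in L$, and let $a_1,\dots,a_r$ satisfy $\langle a_j,v\rangle=-1$ and $a_j-a_{j'}\in V(v)^\perp$ for all $j,j'$. There are $y_1,\dots,y_r\in L^\circ$ such that $A=\{a_1-y_1,\dots,a_r-y_r\}$ satisfies $\sigma_{\square A}(v)<0$.*

*Proof* Consider the nonempty compact convex set
$$U=\{(u_1,\dots,u_r)\in(\mathbb R^n)^r:\ u_j\sqsubseteq v\ \forall j,\ \ u_1+\dots+u_r=v\}.$$
An element of $U$ is obtained by splitting each coordinate of $v$, independently, according to $r$ nonnegative weights with sum one. By (2), for any $b_1,\dots,b_r\in\mathbb R^n$,
$$\sigma_{\square\{b_1,\dots,b_r\}}(v)=\max_{u\in U}\sum_j\langle b_j,u_j\rangle. \tag{4}$$

Define $\Phi(u,y)=\sum_j\langle a_j-y_j,u_j\rangle$ on $U\times(L^\circ)^r$. If some $u_j\notin L=L^{\circ\circ}$, then $\inf_y\Phi(u,y)=-\infty$.

If all $u_j\in L$, then $v-u_j=\sum_{j'\ne j}u_{j'}\in L$. So $u_j\in D(v)\subset V(v)$ for every $j$, and
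$$\inf_y\Phi(u,y)=\sum_j\langle a_j,u_j\rangle=\sum_j\langle a_1,u_j\rangle=-1.$$
This second case occurs for $u=(v,0,\dots,0)$.

Theorem 2.1 now gives $\inf_y\max_u\Phi(u,y)=-1$. Choose $y$ with $\max_u\Phi(u,y)<0$ and apply (4). □

**Theorem 3.2** *Let $s_1,\dots,s_m$ be positive integers with sum $s$, and let $v\in E_m\setminus H_s$. There are nonempty sets $A_1,\dots,A_m$, with $A_k$ having at most $s_k$ elements, that satisfy (3) and*
$$\sigma_{\square A_k}(v)<0,\qquad k=1,\dots,m.$$

*Proof* Since $v\notin H_s$, there are $p_1,\dots,p_s$ that are negative at $v$ and satisfy $\max_j\langle p_j,d\rangle\ge0$ on $T$. After positive rescaling, $\langle p_j,v\rangle=-1$.

Lemma 3.3 with $V=V(v)$ gives vectors $a_{kj}$. Applying Lemma 3.4 to each group gives $y_{kj}\in L^\circ$ such that $A_k=\{a_{kj}-y_{kj}:1\le j\le s_k\}$ satisfies $\sigma_{\square A_k}(v)<0$. For $d\in T\subset L$, we have $\langle y_{kj},d\rangle\le0$. By Lemma 3.3(iii),
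$$\max_k\sigma_{A_k}(d)\ge\max_{k,j}\langle a_{kj},d\rangle\ge\max_j\langle p_j,d\rangle\ge0. \qquad\square$$

### Construction of Objective Functions

Finite sets satisfying (3) come from actual problems. The correction term $\omega$ below is a standard device; compare [4] and [13, Theorem 6.11].

**Lemma 3.5** *Let $\tau$ be a signature whose entries have weights $s_1,\dots,s_m$. Let $A_k$ be nonempty sets with at most $s_k$ elements that satisfy (3). There are objectives $F_1,\dots,F_m$ such that*

(i) *$F_k$ is locally Lipschitz and of type $\tau_k$ at every point, with $C^1$ extremum functions if $\tau_k\ne\mathsf P$;*

(ii) *$\nabla_{gH}F_k(x^*)=\square A_k$;*

(iii) *$x^*$ is a strict local LU-solution.*

*Proof* Put $\varphi=\max_k\sigma_{A_k}$ and, for $t\ge0$,
$$\beta(t)=\sup\Big(\{0\}\cup\{-\varphi(z)/\|z\|:\ x^*+z\in\mathcal F,\ 0<\|z\|\le t\}\Big).$$
This function is bounded and nondecreasing. As feasible points $x^*+z$ tend to $x^*$, all cluster points of $z/\|z\|$ lie in $T$. Hence (3) gives $\beta(t)\to0$ as $t\downarrow0$.

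The function $\beta_1(t)=t+\int_1^2\beta(\alpha t)\,d\alpha$ is continuous on $[0,\infty)$, vanishes at $0$, and exceeds $\beta(t)$ for $t>0$. Define
$$\omega(z)=\int_0^{2\|z\|}\beta_1(t)\,dt.$$
Then $\omega$ is $C^1$, with $\omega(0)=0$ and $\nabla\omega(0)=0$. For $t=\|z\|>0$, we have $\omega(z)\ge\int_t^{2t}\beta_1>t\beta(t)$. Consequently,
$$\varphi(z)+\omega(z)>0\qquad\text{whenever }x^*+z\in\mathcal F,\ z\ne0. \tag{5}$$

We define $F_k$ at $x^*+z$ according to its type.

If $\tau_k=\mathsf R$ and $A_k=\{a\}$, take $F_k(x^*+z)=(\langle a,z\rangle+\omega(z);\,0)$.

If $\tau_k=\mathsf G$, write $A_k=\{c-w,c+w\}$, possibly with $w=0$. Choose a nonnegative $C^1$ function $\psi$ on $\mathbb R$ with $\psi(t)=1+t$ near $0$, and take
$$F_k(x^*+z)=\big(\langle c,z\rangle+\omega(z);\ \psi(\langle w,z\rangle)\big).$$

If $\tau_k=\mathsf P$, write $\square A_k=\prod_i[c_i-w_i,c_i+w_i]$ with $w_i\ge0$, and take
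$$F_k(x^*+z)=\Big(\langle c,z\rangle+\omega(z);\ \sum_iw_i|z_i|\Big).$$
The $i$-th partial gH-derivative of this function is $(c_i+\partial_i\omega(z);\,w_i)$ at every point, so it is continuous.

In all three cases, (i) and (ii) hold, and $\Delta_{F_k}(x^*+z)\ge\sigma_{A_k}(z)+\omega(z)$ for small $z$. By (5), $\max_k\Delta_{F_k}(x)>0$ at all feasible $x\ne x^*$ near $x^*$. This is (iii). □

### The Multiplier Rule

**Definition 3.3** Let $1\le m\le s$. The constraints satisfy the *elementary constraint qualification* $\mathrm{ECQ}(m,s)$ at $x^*$ if $M$ is closed and $E_m\subset H_s$.

**Theorem 3.3** (Exact constraint qualification for (IOP)) *Assume (A), and let $\tau\in\{\mathsf R,\mathsf G,\mathsf P\}^m$ have weight $s$. The following statements are equivalent.*

(i) *$\mathrm{ECQ}(m,s)$ holds at $x^*$.*

(ii) *Whenever the objectives have signature $\tau$ and $x^*$ is a local weak LU-solution, there exist $\theta_k\ge0$ with $\sum_k\theta_k=1$, $\mu_i\ge0$ and $\lambda_j\in\mathbb R$ such that*
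$$0\in\sum_{k=1}^m\theta_k\nabla_{gH}F_k(x^*)+\sum_{i\in I(x^*)}\mu_i\nabla g_i(x^*)+\sum_{j\in J}\lambda_j\nabla h_j(x^*)+N_S(x^*). \tag{6}$$

(iii) *Such multipliers exist whenever the objectives have the regularity stated in Lemma 3.5(i) and $x^*$ is a strict local LU-solution.*

*Proof* (i)⇒(ii). Let $B_k=\nabla_{gH}F_k(x^*)$, and let $A_k\subset B_k$ be given by Lemma 2.1. By Theorem 3.1, condition (3) holds.

The compact set $C=\operatorname{conv}\bigcup_kB_k$ is the union of the sets $\sum_k\theta_kB_k$ over all admissible $\theta$. If (6) fails, then $C$ is disjoint from the closed convex cone $-M$. By strict separation, there is $v$ with
$$\max_{c\in C}\langle c,v\rangle<\inf_{y\in M}\langle -y,v\rangle .$$
Since $M$ is a cone, the infimum is $0$ and $v\in M^\circ=L$. Thus $\sigma_{B_k}(v)<0$ for all $k$. Lemma 3.1 provides $\hat v\in E_m\subset H_s$ with
$$\sigma_{A_k}(\hat v)\le\sigma_{B_k}(\hat v)<0,\qquad k=1,\dots,m.$$

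If some $\tau_k=\mathsf P$, then $s\ge n$. By Lemma 3.2, $\hat v\in T$, which contradicts (3). Otherwise, $\bigcup_kA_k$ has at most $s$ elements, each negative at $\hat v$. Since $\hat v\in H_s$, they are all negative at some $d\in T$, which again contradicts (3).

(ii)⇒(iii). Every strict local LU-solution is a local weak LU-solution.

(iii)⇒(i). Let $y\in\operatorname{cl}M=L^\circ$. The sets $A_1=\dots=A_m=\{-y\}$ satisfy (3). For the objectives supplied by Lemma 3.5, inclusion (6) says that $y\in M$. Hence $M$ is closed.

Suppose that $v\in E_m\setminus H_s$. Apply Theorem 3.2, with $s_k$ the weight of $\tau_k$, and then Lemma 3.5. By (iii), we can write
$$0=\sum_k\theta_kb_k+y,\qquad b_k\in\square A_k,\quad y\in M,$$
with $\theta_k\ge0$ and $\sum_k\theta_k=1$. But $\langle b_k,v\rangle<0$ for every $k$, and $\langle y,v\rangle\le0$. Taking the inner product with $v$ gives a contradiction. □

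We now record the particular cases with a single objective, which is the setting of [18].

**Theorem 3.4** (One gH-differentiable objective) *Assume (A). Rule (1) holds for every $F$ that is gH-differentiable at $x^*$ and has $x^*$ as a local weak LU-solution if, and only if, $M$ is closed and, for every elementary direction $v$ and all $p,q\in\mathbb R^n$,*
$$\langle p,v\rangle<0,\ \langle q,v\rangle<0\quad\Longrightarrow\quad\exists\, d\in T:\ \langle p,d\rangle<0,\ \langle q,d\rangle<0 .$$
*If this qualification fails, then (1) fails for some $F$ with $C^1$ extremum functions that has $x^*$ as a strict local LU-solution.*

**Theorem 3.5** (One objective with continuous partial gH-derivatives) *Assume (A). Rule (1) holds for every $F$ that is of type $\mathsf P$ at $x^*$ and has $x^*$ as a local weak LU-solution if, and only if, $M$ is closed and every elementary direction belongs to $T$.*

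These are Theorem 3.3 for $\tau=(\mathsf G)$ and $\tau=(\mathsf P)$, the latter combined with Lemma 3.2. When $S$ is a polyhedron, $M$ is automatically closed and only finitely many directions have to be examined.

To compare with earlier conditions, say that $\mathrm{GCQ}(s)$ holds if $M$ is closed and $L\subset H_s$, and that *Abadie's condition* holds if $M$ is closed and $L=T$. By Lemma 3.2, $\mathrm{GCQ}(1)$ is Guignard's condition $T^\circ=M$. The condition PLICQ of [18] requires that
$$\sum_{i\in I(x^*)}\mu_i\nabla g_i(x^*)+\sum_{j\in J}\lambda_j\nabla h_j(x^*)\in-N_S(x^*),\qquad\mu_i\ge0,$$
hold only when all $\mu_i$ and $\lambda_j$ vanish.

**Proposition 3.1** *Assume (A), and let $1\le m\le s$.*

(i) *If the constraint functions are $C^1$ near $x^*$ and $S$ is closed and convex, then PLICQ implies Abadie's condition.*

(ii) *Abadie's condition implies $\mathrm{GCQ}(s)$, and $\mathrm{GCQ}(s)\Rightarrow\mathrm{ECQ}(m,s)\Rightarrow\mathrm{GCQ}(m)$. In particular, $\mathrm{ECQ}(m,m)$ is equivalent to $\mathrm{GCQ}(m)$.*

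*Proof* (i) This is classical. Under these hypotheses, [13, Theorem 6.14] shows that $\mathcal F$ is Clarke regular at $x^*$ and that its normal cone there is $M$. At a regular point, the tangent and normal cones are closed convex cones polar to each other [13, Corollary 6.30]. So $M$ is closed and $T=M^\circ=L$.

(ii) The first two implications follow from $T\subset H_s$ and $E_m\subset L$. For the last, let $v\in L$ and $\langle p_k,v\rangle<0$ for $k=1,\dots,m$. Lemma 3.1 with $B_k=\{p_k\}$ gives $\hat v\in E_m\subset H_s\subset H_m$ at which all $p_k$ are negative. Hence they are all negative at some $d\in T$, and $v\in H_m$. □

Theorem 3.4 and Proposition 3.1 therefore contain [18, Theorems 3.6 and 3.7].

For $\tau=(\mathsf R,\dots,\mathsf R)$, Theorem 3.3 says that $\mathrm{GCQ}(m)$ is the weakest qualification for $m$ real objectives. For $C^1$ constraints and $S=\mathbb R^n$, it is thus equivalent to the known condition of [5, 16] for weak Pareto points. Treating $m$ interval objectives as $2m$ real ones requires $\mathrm{GCQ}(2m)$, whereas (6) requires only $\mathrm{ECQ}(m,2m)$.

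## 4 Examples and Applications

The first two examples separate all the qualifications. In both, $S=\mathbb R^n$, $x^*=0$ and the constraint gradients vanish at $x^*$. Hence $M=\{0\}$ and $L=\mathbb R^n$. The feasible set is a closed cone, so $T=\mathcal F$.

**Example 4.1** Let $n\ge2$, and take the single constraint
$$x_n^2-x_1^2-\dots-x_{n-1}^2\le0 .$$
The complement of $T$ is the union of two disjoint open convex cones, neither of which contains a line. So every line meets $T$.

If $s<n$ and $p_1,\dots,p_s$ are negative at $v$, they are constant on some line through $v$. Thus $H_s=\mathbb R^n$. On the other hand, $e_n\in E_1\setminus T$. By Lemma 3.2, $\mathrm{ECQ}(m,s)$ holds exactly when $s<n$.

For $n=2$, Guignard's condition holds but does not imply (1). Indeed, let
$$F(x)=[(x_2+2x_1-1)\vee(x_2-2x_1+1)].$$
Near the origin, the extremum functions are affine and $\Delta_F(x)=x_2+2|x_1|$, which is positive at nonzero feasible points. However, $\nabla_{gH}F(0)=[-2,2]\times\{1\}$ does not contain $0$.

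For $n=3$, rule (1) is valid for all gH-differentiable objectives, but not for all linear objectives with interval coefficients. The function
$$F(x)=x_1\cdot[-2,2]+x_2\cdot[-2,2]+x_3\cdot[1,1]$$
has the origin as a strict local LU-solution, and $0\notin\nabla_{gH}F(0)=[-2,2]^2\times\{1\}$. So Theorems 3.4 and 3.5 describe different conditions.

**Example 4.2** Let $1\le r<n$, and impose $\prod_{i\in K}x_i=0$ for all sets $K$ of $r+1$ indices. Then $T$ is the set of vectors with at most $r$ nonzero coordinates, that is, $T=E_r$. Hence $\mathrm{ECQ}(m,s)$ holds whenever $m\le r$.

The vector $v=e_1+\dots+e_{r+1}$ lies in $E_{r+1}$, and the choice $p_j=-e_j$, $1\le j\le r+1$, shows that $v\notin H_{r+1}$. Hence $\mathrm{ECQ}(m,s)$ fails whenever $s\ge m>r$.

So rule (6) is valid for all objectives of a given signature exactly when $m\le r$. In contrast, $\mathrm{GCQ}(2m)=\mathrm{ECQ}(2m,2m)$ holds only when $2m\le r$, and Abadie's condition fails.

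**Proposition 4.1** *Let $1\le m\le s$ and $1\le m'\le s'$. The implication $\mathrm{ECQ}(m,s)\Rightarrow\mathrm{ECQ}(m',s')$ holds for all constraint systems, in all dimensions, if, and only if, $m'\le m$ and $s'\le s$.*

*Proof* Sufficiency follows from the monotonicity of $E_m$ and $H_s$. If $s'>s$, use Example 4.1 with $n=s+1$. If $m'>m$, use Example 4.2 with $r=m$. □

In particular, $\mathrm{ECQ}(1,2)$ lies strictly between $\mathrm{GCQ}(2)$ and Guignard's condition. The next example shows that it can reduce to a combinatorial test.

**Example 4.3** Let $S=\mathbb R^n$. Consider a linear system $\Gamma x=b$ together with switching constraints $x_ix_j=0$ for the pairs $\{i,j\}$, $i\ne j$, of a family $\mathcal E$. Assume that $x_i^*=x_j^*=0$ for each pair. This is no restriction, since any other pair can be replaced by a linear equation without changing $T$ or $M$. Then $M$ is closed, $L=\ker\Gamma$, and
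$$T=\{d\in\ker\Gamma:\ d_id_j=0\ \ \forall\{i,j\}\in\mathcal E\}.$$

If $v\in L$ and $v_iv_j\ne0$ for some pair, then $-v_ie_i$ and $-v_je_j$ are both negative at $v$, but at no point of $T$. Therefore $H_2=T$. The supports of the elementary directions are the minimal linearly dependent sets of columns of $\Gamma$.

By Theorem 3.4, rule (1) is valid for all gH-differentiable objectives if, and only if, no minimal dependent set of columns of $\Gamma$ contains a pair from $\mathcal E$.

We finish with the reservoir regulation model discussed in [18], to which we add restrictions on the periods of release. Let $x_t$ be the stored volume, $u_t$ the release and $w_t$ a given inflow. The constraints are

$$\begin{aligned}&x_{t+1}=x_t+w_t-u_t,\quad t=0,\dots,N-1,\qquad\qquad\prod_{t\in K}u_t=0,\quad K\in\mathcal E,\\&(x,u)\in S=\{\hat x_0\}\times\prod_{t=1}^N[\underline x_t,\overline x_t]\times\prod_{t=0}^{N-1}[0,\overline u_t].\end{aligned}\tag{7}$$

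Here $\mathcal E$ is any family of nonempty sets of periods. It may, for instance, forbid releases in consecutive periods or limit their number. The set $S$ has empty interior, and PLICQ fails as soon as one of the products has two zero factors.

**Proposition 4.2** *At every feasible point of (7), $M$ is closed and $E_1\subset T$. Hence (1) holds at every local weak LU-solution for every single objective that is of type $\mathsf G$ or $\mathsf P$ there.*

*Proof* Fix a feasible point $(x^*,u^*)$. The cone $M$ is closed because $S$ is a polyhedron. The cone $L$ consists of the vectors $(\xi,\eta)$ that satisfy
$$\xi_0=0,\qquad\eta_t=\xi_t-\xi_{t+1},\quad t=0,\dots,N-1, \tag{8}$$
and certain conditions requiring single coordinates to be nonnegative, nonpositive or zero. Indeed, the product over $K$ has zero gradient unless exactly one $t\in K$ has $u_t^*=0$, and in that case it contributes the condition $\eta_t=0$. Consequently, if $v\in L$ and $z\sqsubseteq v$ satisfies (8), then $z\in D(v)$.

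Let $v=(\xi,\eta)$ be an elementary direction. By (8), $\xi\ne0$. Choose $\kappa\in\{-1,1\}$ with $\max_t\kappa\xi_t>0$, and let $\{a+1,\dots,b\}$ be a maximal run of consecutive indices on which this maximum is attained. Then $a\ge0$ and $\kappa\eta_a<0$. If $b<N$, we also have $\kappa\eta_b>0$.

Let $z$ be the solution of (8) whose volume coordinates equal $\kappa$ on this run and vanish elsewhere. Its only nonzero release coordinates are $-\kappa$ at $a$ and, if $b<N$, $\kappa$ at $b$. For small $\epsilon>0$, we have $\epsilon z\sqsubseteq v$, so $\epsilon z\in D(v)$. Since $\dim V(v)=1$, the vector $v$ is a positive multiple of $z$. In particular, $\eta$ has at most one positive coordinate.

For small $\epsilon>0$, the point $(x^*,u^*)+\epsilon v$ satisfies the dynamics and belongs to $S$. Suppose that it violates the product constraint for some $K$. The set $\{t\in K:u_t^*=0\}$ is nonempty, and $\eta_t>0$ for each of its elements. So it has exactly one element $t$. The linearized constraint then forces $\eta_t=0$, a contradiction.

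Thus $v\in T$. The last assertion follows from Theorems 3.4 and 3.5. □

This conclusion cannot be obtained from a KKT rule for the two extremum functions. Take $N=2$, $w_t=0$, $\hat x_0=5$, volumes in $[0,10]$, releases in $[0,1]$, the constraint $u_0u_1=0$, and
$$F(x,u)=[(u_0-2u_1-1)\vee(u_1-2u_0+1)].$$
The point $x^*=(5,5,5)$, $u^*=(0,0)$ is a strict local LU-solution, because a small release in either period increases one of the extremum functions. Its gH-gradient is $\{0\}^3\times[-2,1]^2$, so (1) holds.

However, the direction with $\xi=(0,-1,-2)$ and $\eta=(1,1)$ belongs to $L$, and both extremum functions have derivative $-1$ along it. Hence no convex combination of their gradients lies in $-M$.

## 5 Conclusion

For finitely many real-valued constraints differentiable at the reference point and an arbitrary abstract set in $\mathbb R^n$, the validity of the gH-gradient multiplier rule for all objectives of a given signature is equivalent to $\mathrm{ECQ}(m,s)$. The number $m$ of objectives determines which linearized directions must be examined. The weight $s$ of their differentiability types determines how close to the tangent cone those directions must be. For one gH-differentiable objective, this gives the weakest constraint qualification under which the conclusion of the main theorem of [18] holds.

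Two extensions are not settled here. If the constraints are interval-valued and enter the rule through their own gH-gradients, the inclusion $T\subset L$ used in the necessity proof may fail. In infinite dimensions, the extreme point used in Lemma 3.1 need not exist.
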